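# Plant-Independent Accuracy and Memory of Set-Membership Disturbance Observers: Exact Measurements and Random Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear time-invariant plant of order $n$ with exact measurements, an unknown initial state, and a disturbance with bounded increments. A rank condition decides whether a bounded disturbance observer (DO) exists, but it does not limit the size of the error. Already for $n=2$, the worst-case error of every DO and the mean-square error of every linear DO can be arbitrarily large. We prove that the exact set-membership DO escapes this limitation when the increments are random, with a conditional density bounded below on a known polytope. Whenever a bounded DO exists, the mean diameter of the guaranteed set is $O(n)$ after a plant-dependent transient, with a constant that does not depend on the plant. For independent increments uniform on a unit cube, the mean guaranteed error of each component is asymptotically at most $n$, and no bound below $n-1/2$ is valid. In the same setting, the exact observer stores at most $2n(n+1)$ inequalities on average at every time. Its centroid has asymptotic root-mean-square error at most $2\sqrt n$ per component, which is the best possible order.

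## I. Introduction

### A. Motivation and Related Work

A disturbance observer reconstructs an unknown input from the controls and measurements of a plant [2]. In discrete time, a standard model bounds the increments of the disturbance and leaves its magnitude free [3], [4]. For this model, Li, Cong and Dong [1] characterized the existence of bounded DOs by a rank condition. They also gave a set-membership DO that is bounded whenever any DO is.

Two questions remain after [1]. First, a finite error can be too large to be useful, and it is unclear how much a set-membership DO can gain over a linear one. The Monte Carlo study in [1] reports about 40% on one plant. Second, the optimality result of [1] holds only while the observer's window contains the whole record.

Earlier work on accuracy falls into two classes.

- **Linear performance limits.** Non-minimum-phase zeros restrict the accuracy of linear filters [5]. For a DO, the error diverges as such a zero approaches $1$. Nonlinear estimators can do better under non-Gaussian noise. Shepp, Slepian and Wyner [6] quantified this for the prediction of moving averages, including first-order models with uniform noise.

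- **Set-membership estimation under random noise.** The feasible set of a constant parameter shrinks quickly when the noise visits the boundary of its range [7]–[9]. These rates depend on excitation constants of the system. They do not describe the tracking of a drifting signal.

On the computational side, the growth of exact feasible sets is a recognized obstacle [10]. It is usually handled by outer approximation [1], [11].

To the best of our knowledge, no earlier result bounds the error of a DO uniformly over all plants that admit a bounded one.

### B. Our Contributions

We keep the model of [1], including exact measurements, and let the increments be random within their known range. The guaranteed sets remain valid for every admissible record. Randomness enters only the analysis of their size and complexity.

- **Accuracy.** Under an edge condition on the increments, the overshoot of the exact set is dominated by a sum of $n$ exponential variables, up to a plant-dependent $O(1/k)$ term (Theorem 1). The increments may be biased and dependent. The bound is sharp to within half an increment width, and neither linear DOs nor worst-case errors obey any such bound (Theorem 2).

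- **Memory.** For independent increments with densities bounded above and below on a polytope, the exact set needs $O(n^2)$ inequalities on average, uniformly in time and in the plant (Theorem 3).

- **Point estimates.** For independent increments uniform on a cube, the largest long-run root-mean-square (RMS) error over plants of order $n\ge2$ is infinite for linear DOs. It is $\Theta(n)$ for the interval midpoint used in [1], and $\Theta(\sqrt n)$ for the centroid. No DO improves on the last order (Theorems 2 and 4).

### C. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $D(\mathcal S)$ is the diameter of a set $\mathcal S$. We write $X\preceq Y$ if $\Pr(X>t)\le\Pr(Y>t)$ for all $t$. The variable $\tau_n$ is a sum of $n$ independent exponential variables of mean one, so that

$$\mathbb E\tau_n=n,\qquad \Pr(\tau_n>t)=e^{-t}\sum_{i<n}t^i/i!\quad(t\ge0).$$

## II. System Model and Problem Description

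Consider

$$x_{k+1}=\Phi x_k+\Gamma u_k+Gd_k,\qquad y_k=\Xi x_k,\qquad d_{k+1}=d_k+w_k,\tag{1}$$

with $x_k\in\mathbb R^n$ and $d_k\in\mathbb R^q$. The matrices and the control $u_k$ are known. The pair $(x_0,d_0)$ is arbitrary. The increments $w_k$ lie in a known compact set $W$ of diameter $D_\Delta$.

The *posterior range* $\mathcal D_k$ is the set of values of $d_k$ compatible with (1), $W$, $u_{0:k-1}$ and $y_{0:k}$. It is the smallest set that an observer can guarantee.

**Assumption 1 (Existence condition).** If $u_{0:n-1}=0$, $w_{0:n-1}=0$ and $y_{0:n}=0$, then $d_0=0$.

**Remark 1.** This is the rank condition of [1, Theorem 1], written with $n+1$ block rows in place of $n$. The extra row is needed, for example, for $x_{k+1}=x_k+d_k$, $y_k=x_k$. If Assumption 1 fails, some trajectory with constant $d\ne0$ has $y_{0:n}=0$. Its differences $x_{j+1}-x_j$ evolve under $\Phi$, so its output vanishes forever by the Cayley–Hamilton theorem. Then $\mathcal D_k$ is unbounded for all $k$.

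**Definition 1.** For a unit vector $\ell$, the *overshoot* of the posterior range and the *slack* of the $j$th increment are

$$U_k(\ell)=\sup_{d\in\mathcal D_k}\ell^\top(d-d_k),\qquad s_j(\ell)=\max_{w\in W}\ell^\top w-\ell^\top w_j .$$

Both are nonnegative. The smallest error that can be guaranteed for $\ell^\top d_k$ is $\frac12[U_k(\ell)+U_k(-\ell)]$.

**Definition 2 (Edge condition).** The increments satisfy the edge condition in direction $\ell$ with constant $\rho>0$ if, almost surely,

$$\Pr\big(s_j(\ell)>t\mid w_{0:j-1}\big)\le e^{-t/\rho}\qquad\text{for all }j\text{ and all }t\ge0.\tag{2}$$

Independent increments uniform on $[-\frac12,\frac12]^q$ satisfy (2) with $\rho=1$ in the $2q$ signed coordinate directions. We call this the *uniform case*.

More generally, let $W$ be a full-dimensional polytope with unit outer facet normals $\ell_1,\dots,\ell_F$. Suppose the conditional density of $w_j$ is bounded below on $W$ by a positive constant. A thin slab along a facet has volume at least proportional to its thickness, and the slacks are bounded. Hence (2) holds for all $\ell_f$ with a common $\rho$. We also fix $\kappa$, depending only on $W$, such that every unit vector equals $\sum_fa_f\ell_f$ for some $a_f\in[0,\kappa]$.

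**Problem 1 (Accuracy).** How large can $\mathcal D_k$ be, over all plants of order $n$ that satisfy Assumption 1?

**Problem 2 (Exact algorithm).** Can $\mathcal D_k$ be computed at all times with bounded expected memory, and which of its points should be reported?

Section III solves Problem 1 and Section IV solves Problem 2. Section V gives a closed-form example.

## III. Analysis of the Posterior Range

### A. A Plant-Independent Bound

Two trajectories with the same data differ by a solution of

$$\xi_{j+1}=\Phi\xi_j+G\eta_j\quad(0\le j<k),\qquad \Xi\xi_j=0\quad(0\le j\le k).$$

Let $\mathcal T_k$ be the space of such *zero-output trajectories* $(\xi_0,\eta_{0:k})$. Put $\theta_j=\eta_{j+1}-\eta_j$, and let $\mathcal N_k$ be the space of the resulting sequences $\theta_{0:k-1}$.

**Lemma 1.** Under Assumption 1, $\dim\mathcal T_k\le n$ for all $k$. There is also a plant-dependent constant $c$ such that, for $k\ge n$ and every element of $\mathcal T_k$,

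$$\Big\|\eta_k-\sum_{j<k}\frac{j+1}{k+1}\,\theta_j\Big\|\le\frac{c}{k+1}\max_{j<k}\|\theta_j\|.\tag{3}$$

*Proof:* See Appendix A. ∎

In particular, $\eta_k$ is a linear function of $\theta\in\mathcal N_k$ for $k\ge n$. Therefore

$$\mathcal D_k=d_k+\eta_k(\Theta_k),\qquad \Theta_k=\{\theta\in\mathcal N_k:\ w_j+\theta_j\in W\text{ for all }j<k\}.\tag{4}$$

The space $\mathcal N_k$ depends on the plant, but its dimension is at most $n$ and the weights in (3) lie in $[0,1]$. The next lemma needs nothing more.

**Lemma 2.** Let $Z\subseteq\mathbb R^M$ be a fixed subspace of dimension at most $n$. Let $s_1,\dots,s_M\ge0$ satisfy $\Pr(s_j>t\mid s_{1:j-1})\le e^{-t/\rho}$ for all $t\ge0$. Then

$$V(s):=\max\Big\{\sum_j\phi_j:\ \phi\in Z,\ \phi_j\le s_j\text{ for all }j\Big\}\preceq\rho\,\tau_n .$$

*Proof:* See Appendix B. ∎

For independent exponential slacks, the resulting bound on the mean is the dual form of the Dyer–Frieze–McDiarmid inequality for linear programs with random costs [12]. Our proof of the distributional form uses the cone comparison of Kalai and Vempala [13].

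**Theorem 1 (Plant-independent accuracy).** Let Assumption 1 hold, and let (2) hold in direction $\ell$. For all $k\ge n$,

$$U_k(\ell)\preceq\rho\,\tau_n+\frac{cD_\Delta}{k+1}.\tag{5}$$

In particular, $\limsup_k\mathbb EU_k(\ell)\le n\rho$.

*Proof:* For $\theta\in\mathcal N_k$, put $\phi_j=\frac{j+1}{k+1}\ell^\top\theta_j$. These vectors $\phi$ form a deterministic subspace of dimension at most $n$. If $\theta\in\Theta_k$, then $\ell^\top\theta_j\le s_j(\ell)$, and so $\phi_j\le s_j(\ell)$. Also $\|\theta_j\|\le D_\Delta$. By (3) and (4), $U_k(\ell)\le V(s(\ell))+cD_\Delta/(k+1)$. Now apply Lemma 2. ∎

**Corollary 1 (Dichotomy).** Let $W$ be a full-dimensional polytope, and let (2) hold for all its facet normals. For every plant of order $n$, either $\mathcal D_k$ is unbounded at all times, or

$$\limsup_{k\to\infty}\mathbb E\,D(\mathcal D_k)\le2\kappa F\rho\,n .$$

In the uniform case under Assumption 1, the mean guaranteed error of each component is asymptotically at most $n$.

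*Proof:* Every $d\in\mathcal D_k$ satisfies $\|d-d_k\|\le\kappa\sum_fU_k(\ell_f)$. Combine Remark 1 with Theorem 1. ∎

**Remark 2 (Windows and small errors).** The initial state is arbitrary, so Theorem 1 also applies to the last $\delta+1$ measurements, for $n\le\delta\le k$. The transient term becomes $cD_\Delta/(\delta+1)$. This covers the sliding-window observer of [1] when its constrained zonotope equals $W$.

For polytopic $W$, suppose the windowed observer also allows for measurement errors of size $\varepsilon$, or moves the facets of $W$ outward by $\varepsilon$. This relaxes a feasible system of linear inequalities by $O(\varepsilon)$. By Hoffman's bound [17], the distance to the original solution set is at most a constant times the relaxation, and the constant depends only on the coefficient matrix. Thus (5) gains a term $C_\delta\varepsilon$. The constant $C_\delta$ does depend on the plant.

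### B. Sharpness and Comparison to Existing Results

For $\lambda_1,\dots,\lambda_{n-1}\in(0,1)$, let $\mathcal P(\lambda_{1:n-1})$ be the plant with $q=1$ whose state is the shift register $(d_{k-1},\dots,d_{k-n})$ and whose output is

$$y_k=\sum_{j=0}^{n-1}h_jd_{k-1-j},\qquad \sum_jh_jz^j=\prod_i(z-\lambda_i).\tag{6}$$

Its zeros $1/\lambda_i$ are non-minimum-phase. It satisfies Assumption 1 because $\sum_jh_j\ne0$.

**Theorem 2.** Let $q=1$ and $W=[-\frac12,\frac12]$.

(a) In the uniform case, the supremum of $\liminf_k\mathbb EU_k(1)$ over the plants (6) lies in $[n-\frac12,\,n]$. The same holds for the mean guaranteed error.

(b) For the second-order plant $\mathcal P(\lambda)$ and $k\ge2$, every DO has worst-case error at least $\frac1{2(1-\lambda)}$. In the uniform case, every DO that is affine in the data has mean-square error at least $\frac{1+\lambda}{12(1-\lambda)}$, taking the supremum over $(x_0,d_0)$.

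(c) Let the increments be independent and identically distributed, with $\Pr(s_j(1)\le t)=o(t)$ as $t\downarrow0$. Then $\inf_{k\ge2}\mathbb EU_k(1)\to\infty$ for $\mathcal P(\lambda)$ as $\lambda\uparrow1$.

*Proof:* See Appendix C. ∎

Part (b) is the classical non-minimum-phase limitation [5] in the present setting. It applies to the observers of [3], [4] and to the Kalman filter. Together with Theorem 1, it shows that the average advantage of a set-membership DO over all linear DOs is unbounded, even at order two.

Part (c) shows that the edge condition is essential. For independent scalar increments with a common density that is continuous on $W$, a plant-independent bound on $\limsup_k\mathbb ED(\mathcal D_k)$ exists for $n\ge2$ if and only if the density is positive at both endpoints.

A pure delay of $n$ steps has guaranteed error $n/2$. In the uniform case, no admissible plant of order $n$ is therefore worse on average, in the long run, than a delay of $2n$ steps.

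## IV. An Exact Disturbance Observer with Bounded Expected Memory

In this section $W$ is a full-dimensional polytope, and arithmetic is exact.

### A. The Observer

The observer stores an affine expression for $(x_k,d_k)$ in a vector $v$ of free variables, together with a list of linear inequalities in $v$.

> **Algorithm 1: Exact set-membership DO**
>
> 1. Parametrize the pairs $(x_0,d_0)$ with $\Xi x_0=y_0$ by $v$. Start with an empty list.
> 2. For $k=0,1,\dots$, repeat Lines 3–6.
> 3. Output the set of values of $d_k$ allowed by the list.
> 4. Append $w_k$ to $v$, add the $F$ inequalities of $w_k\in W$, and form $(x_{k+1},d_{k+1})$ from (1).
> 5. Use $\Xi x_{k+1}=y_{k+1}$ to eliminate as many variables as its rank permits.
> 6. Delete, one at a time, each inequality implied by those that remain.

Line 4 is the prediction step and Line 5 is the measurement update. Line 6 takes one linear program per inequality. No line projects a polytope or replaces it by an outer bound.

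### B. Memory of the Observer

**Theorem 3.** Let Assumption 1 hold.

(a) For every admissible record, Algorithm 1 outputs $\mathcal D_k$. It has at most $n$ free variables whenever it reaches Line 3.

(b) Let the increments be independent. Suppose that each facet slack satisfies (2) and has density at most $\beta$. Then the length $L_k$ of the list at Line 3 satisfies

$$\mathbb EL_k\le Fn(\beta\rho\kappa Fn+1)\qquad\text{for all }k.$$

In the uniform case, $\mathbb EL_k\le2n(n+1)$.

*Proof:* See Appendix D. ∎

The slack conditions in (b) hold when the densities of the increments lie between two positive constants on $W$. This bound has no transient. For a fixed increment law, the smallest guaranteed set is thus available at every time from $O(n^3)$ stored numbers on average.

### C. Optimal Order of the Point Estimate

The *midpoint DO* reports the center of the interval hull of $\mathcal D_k$, as in [1]. It minimizes the guaranteed error of each component.

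The *centroid DO* reports the last entry of the centroid of all disturbance sequences $d_{0:k}$ compatible with the data, for $k\ge n$. Equivalently, it evaluates $d_k$ at the centroid of the polyhedron stored by Algorithm 1, taken modulo the lines that it contains.

**Theorem 4.** Consider the uniform case, plants satisfying Assumption 1, and $k\ge n$.

(a) For every plant, each component of the centroid DO has RMS error at most

$$2\sqrt n+\frac{c\sqrt q}{k+1}.$$

(b) For every $n$, there is a plant on which every DO has RMS error at least $\sqrt{n/12}$.

(c) For every plant, each component of the midpoint DO has asymptotic RMS error at most $n$. For every $n\ge9$, there is a plant with $q=2$ on which its first component has RMS error at least $c_0n$, where $c_0>0$ is an absolute constant.

*Proof:* See Appendix E. ∎

The guaranteed interval can have width of order $n$, but the centroid always locates the disturbance to order $\sqrt n$ in the long run. The best constant lies between $1/\sqrt{12}$ and $2$, and we do not determine it.

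## V. A Closed-Form Example

Take $\mathcal P(\lambda)$, that is, $y_k=d_{k-2}-\lambda d_{k-1}$, in the uniform case. The space $\mathcal N_k$ is spanned by the last increment and by the sequence $\theta_{k-2-p}=g(p)=(1-\lambda)\lambda^p$.

Let $[-B,A]$ be the range of feasible multiples of $g$. For $a,b\ge0$,

$$\Pr(A>a,\,B>b)=S(a+b),\qquad S(t)=\prod_{p=0}^{k-2}\big(1-tg(p)\big)_+\le e^{-t(1-\lambda^{k-1})}.$$

The midpoint error is $\frac12(A-B)-w_{k-1}$. Its mean square is $\frac1{12}+\frac12\int_0^\infty tS(t)\,dt$, which is asymptotically at most $7/12$. The mean guaranteed error is $\frac12+\int_0^\infty S(t)\,dt$, which is asymptotically at most $3/2$.

The best affine DO has mean-square error $\frac1{12}(1+\|g\|^{-2})\to\frac1{6(1-\lambda)}$. The minimax error over all records is $\frac12+\frac1{2(1-\lambda)}$. These formulas give the following values as $k\to\infty$.

| | $\lambda=0.9$ | $\lambda=0.99$ | $\lambda=0.999$ |
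|---|---|---|---|
| Minimax error over all records | 5.5 | 50.5 | 500.5 |
| RMS error of the best affine DO | 1.29 | 4.08 | 12.91 |
| Mean guaranteed error of Algorithm 1 | ≤ 1.5 | ≤ 1.5 | ≤ 1.5 |
| RMS error of its midpoint | ≤ 0.77 | ≤ 0.77 | ≤ 0.77 |

A slow zero spreads the ambiguity over about $1/(1-\lambda)$ increments. The smallest slack among that many increments is of order $1-\lambda$, so the two effects cancel. Theorem 1 extends this cancellation to every admissible plant.

## VI. Conclusion

With exact measurements and increments that satisfy the edge condition, the existence of a bounded DO already implies a long-run accuracy bound that depends on the plant only through its order. In the uniform case, the largest mean guaranteed error lies between $n-\frac12$ and $n$. The largest optimal RMS error is of order $\sqrt n$, and the exact observer stores $O(n^2)$ inequalities on average. The transient and the sensitivity to measurement errors remain plant-dependent.

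## Appendix A: Proof of Lemma 1

*Step 1 (Inequality (3)).* On $\mathcal T_n$, Assumption 1 says that $\theta=0$ implies $\eta_0=0$. Hence $\eta_0=\sum_{i<n}M_i\theta_i$ for some matrices $M_i$. By time invariance, every element of $\mathcal T_k$ satisfies

$$\eta_t=\sum_{i<n}M_i\theta_{t+i}\qquad(0\le t\le k-n).\tag{7}$$

Let $\mu=\max_j\|\theta_j\|$. By (7), and by adding at most $n$ increments when $t>k-n$, we get $\|\eta_t\|\le c_1\mu$ for all $t\le k$. Here $c_1$ does not depend on $k$. Summing (7) gives

$$\sum_{t=0}^{k-n}\eta_t=\sum_{i<n}M_i(\eta_{k-n+1+i}-\eta_i).$$

Thus $\|\sum_{t=0}^k\eta_t\|\le c\mu$ with $c$ independent of $k$. Now (3) follows from the identity

$$(k+1)\eta_k=\sum_{t=0}^k\eta_t+\sum_{j<k}(j+1)\theta_j .$$

*Step 2 (The dimension is bounded).* Let $\sigma$ be the forward shift, and put $Q(z)=I-(z-1)\sum_iM_iz^i$. Then (7) reads $Q(\sigma)\eta=0$. The polynomial $\chi=\det Q$ has degree at most $nq$, and $\chi(1)=1$. Applying the adjugate of $Q(\sigma)$ gives $\chi(\sigma)\eta=0$ at times $0,\dots,k-nq$. These equations are linearly independent, so each scalar component of $\eta$ has at most $nq$ degrees of freedom. Hence $\dim\mathcal T_k\le n+nq^2$.

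*Step 3 (The dimension is at most $n$).* Let $\mathcal Y_k$ be the space of outputs $y_{0:k}$ produced by arbitrary $(x_0,d_{0:k})$ with $u=0$. Put $K_k=\{y:(0,\dots,0,y)\in\mathcal Y_k\}$. Dropping the last entry maps $\mathcal Y_k$ onto $\mathcal Y_{k-1}$, so $\dim\mathcal Y_k=\sum_{j\le k}\dim K_j$. By the rank–nullity theorem,

$$\dim\mathcal T_k=n+\sum_{j=0}^k(q-\dim K_j).$$

Dropping the first entry shows that $K_{j+1}\subseteq K_j$. If one summand were positive, all later ones would be too, contradicting Step 2. Hence $\dim\mathcal T_k\le n$. ∎

## Appendix B: Proof of Lemma 2

Generate $s_1,s_2,\dots$ in turn by applying their conditional quantile functions to independent uniform variables $\zeta_j$ on $[0,1]$. The tail assumption gives $s_j\le\rho e_j$, where the $e_j=-\ln(1-\zeta_j)$ are independent exponential variables of mean one. The function $V$ is monotone and positively homogeneous. It therefore suffices to prove $V(e)\preceq\tau_n$.

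Write $\Sigma(v)=\sum_jv_j$ and $r=\dim Z$. If $\Sigma$ vanishes on $Z$, then $V=0$. Otherwise, condition on the coset $e+Z$. Then $e$ has density proportional to $\exp(-\Sigma)$ on the convex set $K=(e+Z)\cap[0,\infty)^M$, which is $r$-dimensional almost surely.

Let $e^*$ minimize $\Sigma$ on $K$. A vector $\phi$ is feasible exactly when $e-\phi\in K$, so

$$V(e)=\Sigma(e)-\Sigma(e^*).$$

The conditional density of $V(e)$ is thus proportional to $\exp(-t)A(t)$. Here $A(t)$ is the $(r-1)$-dimensional volume of the section of $K$ on which $\Sigma=\Sigma(e^*)+t$.

For $0<t<t'$, the homothety with center $e^*$ and ratio $t/t'$ maps the section at $t'$ into the section at $t$. Hence $A(t)/t^{r-1}$ is nonincreasing. The conditional law therefore has a nonincreasing likelihood ratio with respect to the law of $\tau_r$, so it is stochastically dominated by that law. Averaging over the coset gives $V(e)\preceq\tau_r\preceq\tau_n$. ∎

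## Appendix C: Proof of Theorem 2

For the plant (6), the sequence $\eta_{k-1-p}=\lambda_i^p$ gives zero output. Its values at negative times form the initial state. Thus $\mathcal N_k$ contains the sequence

$$\theta_{k-2-p}=g_i(p):=(1-\lambda_i)\lambda_i^p\quad(0\le p\le k-2),\qquad\theta_{k-1}=0,$$

for which $\eta_k=1$. The increment $\theta_{k-1}$ is free and adds directly to $\eta_k$. Write $s(p)=s_{k-2-p}(1)$. A nonnegative $\theta\in\mathcal N_k$ belongs to $\Theta_k$ exactly when $\theta_j\le s_j(1)$ for all $j$.

*(a)* The upper bound is Theorem 1. For the lower bound, let $\varepsilon\in(0,1)$ and set

$$1-\lambda_i=\varepsilon^{2i-1},\qquad I_i=\{p:\varepsilon^{-2(i-1)}\le p<\varepsilon^{-2i}\}.$$

The bands $I_i$ are disjoint. Take $k$ so large that they all lie in $[0,k-2]$. On $p\ge0$, each $g_i$ has total mass one, of which at most $2\varepsilon+e^{-1/\varepsilon}$ lies outside $I_i$.

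Fix $R>0$ and $\alpha\in(0,1)$, and define

$$A_i=\min\Big\{R,\ \min_{p\in I_i}\frac{s(p)}{g_i(p)}\Big\},\qquad b(p)=\sum_{i:\,p\notin I_i}g_i(p).$$

For $t<R$, we have $\Pr(A_i>t)=\prod_{p\in I_i}(1-tg_i(p))_+\to e^{-t}$ as $\varepsilon\to0$. Hence $\mathbb EA_i\to1-e^{-R}$.

Take $\theta=(1-\alpha)\sum_iA_ig_i$, with its last increment set to $s_{k-1}(1)$. At lag $p$, this sequence is at most $(1-\alpha)s(p)+Rb(p)$. It is therefore feasible unless $\alpha s(p)<Rb(p)$ for some $p$. That event has probability at most

$$\frac R\alpha\sum_pb(p)\le\frac{Rn}{\alpha}\big(2\varepsilon+e^{-1/\varepsilon}\big),$$

which tends to zero uniformly in $k$. When $\theta$ is feasible, $U_k(1)\ge(1-\alpha)\sum_iA_i+s_{k-1}(1)$, and the right side is bounded by $nR+1$. The supremum in (a) is thus at least $(1-\alpha)(n-1)(1-e^{-R})+\frac12$. Let $\alpha\to0$ and $R\to\infty$. By symmetry, $U_k(-1)$ has the same law as $U_k(1)$, which gives the statement for the guaranteed error.

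*(b)* Write $g=g_1$. The increment sequences $\pm g/(2(1-\lambda))$ are admissible. With suitable initial states, both give zero output, and $d_k=\pm1/(2(1-\lambda))$. This proves the first claim.

Now take $u=0$. The error of an affine DO is affine in $(x_0,d_0,w)$. If its mean square is bounded over $(x_0,d_0)$, then $d_k-\hat d_k=a^\top w+\text{const}$. Adding a zero-output trajectory leaves $\hat d_k$ unchanged, so $a^\top g=1$. The variance is therefore

$$\frac{\|a\|^2}{12}\ge\frac1{12\|g\|^2}\ge\frac{1+\lambda}{12(1-\lambda)}.$$

*(c)* Let $H(t)=\Pr(s_j(1)\le t)$ and fix $R>0$. The sequence $Rg$ is infeasible with probability at most

$$\sum_pH(Rg(p))\le R\sup_{0<t\le R(1-\lambda)}\frac{H(t)}t .$$

This tends to zero as $\lambda\uparrow1$, uniformly in $k$. When $Rg$ is feasible, $U_k(1)\ge R$. Since $R$ is arbitrary, the claim follows. ∎

## Appendix D: Proof of Theorem 3

*(a)* By induction, $v$ parametrizes bijectively the trajectories that satisfy the equations (1) with the observed data. They form a translate of $\mathcal T_k$, whose dimension is at most $n$. The list is always equivalent to the constraints $w_j\in W$, $j<k$. Hence the output is $\mathcal D_k$.

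*(b) Step 1 (Sensitivities).* We use the total-sensitivity bound familiar from coreset constructions [16]. Give $\mathcal N_k$ the norm $\|\theta\|_*=\sum_j\|\theta_j\|$, and put

$$\omega_j=\max\{\|\theta_j\|:\ \theta\in\mathcal N_k,\ \|\theta\|_*\le1\}.$$

By Auerbach's lemma, $\mathcal N_k$ has a basis $\theta^1,\dots,\theta^r$ of unit vectors whose coordinate functionals have norm one. Then $\omega_j\le\sum_i\|\theta^i_j\|$, so

$$\sum_j\omega_j\le r\le n.\tag{8}$$

*Step 2 (Leaving one increment out).* An irredundant inequality of a nonempty polyhedron holds with equality at some point of it. So the inequality for time $j$ and facet $f$ can be in the list only if

$$s_j(\ell_f)\le R_{jf}:=\sup\{\ell_f^\top\theta_j:\ \theta\in\mathcal N_k,\ w_i+\theta_i\in W\text{ for all }i\ne j\}.$$

The variable $R_{jf}\ge0$ is independent of $w_j$. This event therefore has probability at most $\beta\,\mathbb ER_{jf}$.

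Suppose $\omega_j<1$, and put $\gamma_j=\omega_j/(1-\omega_j)$. On $\mathcal N_k$ we have $|\ell_f^\top\theta_j|\le\gamma_j\sum_{i\ne j}\|\theta_i\|$. By the Hahn–Banach theorem, $\ell_f^\top\theta_j=\sum_{i\ne j}b_i^\top\theta_i$ on $\mathcal N_k$, with deterministic vectors satisfying $\|b_i\|\le\gamma_j$. Expanding each $b_i$ in facet normals gives

$$\ell_f^\top\theta_j=\kappa\gamma_j\sum_{f'=1}^F\ \sum_{i\ne j}a_{if'}\,\ell_{f'}^\top\theta_i,\qquad a_{if'}\in[0,1].$$

Apply Lemma 2 to each of the $F$ inner sums, as in the proof of Theorem 1. This gives $\mathbb ER_{jf}\le\kappa\gamma_jF\rho n$.

*Step 3 (Summation).* Put $C=\beta\rho\kappa Fn$. Each inequality of time $j$ is stored with probability at most

$$\min\Big\{1,\frac{C\omega_j}{1-\omega_j}\Big\}\le(C+1)\omega_j .$$

The bound $(C+1)\omega_j$ is also valid when $\omega_j=1$. Summing over $j$ and $f$ and using (8) gives $\mathbb EL_k\le F(C+1)n$.

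In the uniform case, run the same argument with the $kq$ independent scalar coordinates in place of the $k$ vectors. Each coordinate has two inequalities, and $\beta=\rho=1$. One application of Lemma 2 now suffices, using for coordinate $i$ the slack selected by the sign of $b_i$. Hence $C=n$ and $\mathbb EL_k\le2n(n+1)$. ∎

## Appendix E: Proof of Theorem 4

The main step is the following inequality for the cube. Its proof combines sample splitting, the unbiasedness of dithered rounding [15], and the sampling lemma of Gärtner and Welzl [14], whose short argument we repeat.

**Lemma 3.** Let $w$ be uniform on $[-\frac12,\frac12]^M$, let $Z\subseteq\mathbb R^M$ be a subspace of dimension $r$, and let $|a_j|\le1$ for all $j$. Then

$$\mathbb E\operatorname{Var}\big(a^\top w\mid w+Z\big)\le4r .$$

*Proof: Step 1 (Pilot estimates).* Choose a linear map $P:\mathbb R^M\to\mathbb R^r$ that is injective on $Z$. For now, let the estimator also observe $Y=\varepsilon Pw+\nu$. Here $\varepsilon>0$, and $\nu$ is independent and uniform on $[-\frac12,\frac12]^r$.

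For $J\subseteq\{1,\dots,M\}$, let $v^J$ be the lexicographically smallest point of

$$\{v\in w+Z:\ \|Y-\varepsilon Pv\|_\infty\le\tfrac12,\ \ |v_j|\le\tfrac12\text{ for }j\in J\}.$$

This set is compact and contains $w$, and $v^J$ is a function of the observations. Lexicographic order is invariant under translation. Hence $\theta^J=v^J-w$ is the smallest point of

$$\{\theta\in Z:\ \|\nu-\varepsilon P\theta\|_\infty\le\tfrac12,\ \ |w_j+\theta_j|\le\tfrac12\text{ for }j\in J\}.\tag{9}$$

In particular, $\theta^J$ depends only on $\nu$ and $(w_j)_{j\in J}$.

*Step 2 (Few violations).* Fix $w$, $\nu$ and $J$. Consider the convex set of all $\theta\in Z$ that satisfy the first constraint of (9) and strictly precede $\theta^J$. It has no point in common with the intersection of the slabs indexed by $J$. These slabs all contain $0$. By Helly's theorem, at most $r$ of them already exclude that set. Hence at most $r$ indices $j\in J$ satisfy $\theta^{J\setminus\{j\}}\ne\theta^J$.

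Call $j\notin J$ *violated* if $|v_j^J|>\frac12$. This is equivalent to $\theta^{J\cup\{j\}}\ne\theta^J$. Now choose $J$ uniformly among all subsets, independently of $w$ and $\nu$. The bijection $(J,j)\mapsto(J\cup\{j\},j)$ gives

$$\mathbb E\,\#\{j\notin J:\ j\text{ is violated}\}=\mathbb E\,\#\{j\in J:\ \theta^{J\setminus\{j\}}\ne\theta^J\}\le r.\tag{10}$$

*Step 3 (Rounding).* Let $[\,\cdot\,]$ denote the nearest integer. For $j\notin J$, put $\hat w_j=v_j^J-[v_j^J]$. Then

$$\hat w_j-w_j=\theta_j^J-[w_j+\theta_j^J].$$

Condition on $J$, $\nu$ and $(w_i)_{i\in J}$. The vector $\theta^J$ is then fixed, and the remaining $w_j$ are independent and uniform. The integer $[w_j+\theta_j^J]$ takes at most two adjacent values and has mean $\theta_j^J$. Its variance is $p(1-p)$, where $p$ is the fractional part of $|\theta_j^J|$. This is at most $\min\{|\theta_j^J|,1\}$, which is the conditional probability that $j$ is violated. By (10),

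$$\mathbb E\Big(\sum_{j\notin J}a_j(\hat w_j-w_j)\Big)^2\le r .$$

Define $\hat w_j$ for $j\in J$ in the same way from the complement of $J$, which is also a uniform subset. The triangle inequality in $L^2$ gives $\mathbb E(a^\top\hat w-a^\top w)^2\le4r$.

*Step 4 (Removing $Y$).* The laws of $(w,Y)$ and $(w,\nu)$ differ by $O(\varepsilon)$ in total variation, and the squared error never exceeds $M^2$. Run the estimator with $\nu$ in place of $Y$, returning $0$ if a pilot set is empty. This randomized estimator uses only the coset $w+Z$, and its mean-square error is at most $4r+O(\varepsilon)$. The conditional mean does at least as well. Let $\varepsilon\to0$. ∎

We now prove the three parts of the theorem.

*(a)* The error of the centroid DO is $\eta_k(\bar\theta)$, where $\bar\theta$ is the centroid of $\Theta_k$. Given its coset modulo $\mathcal N_k$, the vector $w=w_{0:k-1}$ is uniform on the corresponding section of the cube. Hence

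$$\bar\theta=\mathbb E[w\mid w+\mathcal N_k]-w .$$

By (3), each component of $\eta_k(\bar\theta)$ is within $c\sqrt q/(k+1)$ of $a^\top\bar\theta$, for a fixed vector $a$ with entries in $[0,1]$. Lemmas 1 and 3 give $\mathbb E(a^\top\bar\theta)^2\le4n$.

*(b)* Take the delay $y_k=d_{k-n}$. The sum $w_{k-n}+\dots+w_{k-1}$ is independent of the data and of $d_{k-n}$, and its variance is $n/12$.

*(c)* Let $U^+$ and $U^-$ be the two overshoots of one component. The midpoint error is $\frac12(U^+-U^-)$, and its square is at most $\frac14[(U^+)^2+(U^-)^2]$. By Theorem 1, its asymptotic mean square is at most $n(n+1)/2\le n^2$.

For the lower bound, let $m=8\lfloor(n-1)/8\rfloor$. Take the $m+1$ states $d^{(1)}_{k-1},\dots,d^{(1)}_{k-m},d^{(2)}_{k-1}$, padded to order $n$ by decoupled unmeasured states. Let

$$y^{(1)}_k=d^{(1)}_{k-m},\qquad y^{(2)}_k=d^{(2)}_{k-1}+m^{-2}\sum_{i=1}^md^{(1)}_{k-i}.$$

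Assumption 1 holds. A zero-output trajectory has $\eta_j^{(1)}=0$ for $j\le k-m$, and its last $m$ increments $\theta^{(1)}_j$ are free. The second output forces $\theta^{(2)}_{j-1}=-m^{-2}\eta^{(1)}_j$ for $1\le j<k$. With $\zeta_j=w^{(2)}_{j-1}+\frac12$, the constraints that the second channel places on the first are

$$-m^2(1-\zeta_j)\le\eta_j^{(1)}\le m^2\zeta_j\qquad(k-m<j<k).\tag{11}$$

Consider the event on which the following three conditions hold:

1. All the $\zeta_j$ in (11) are at most $1-1/m$.
2. Some $\zeta_j$ with $k-m/8\le j<k$ is at most $1/(8m)$.
3. The lower slacks $w_j^{(1)}+\frac12$, for $k-m\le j<k$, sum to at least $m/2$.

The first has probability at least $1/e$. Given the first, the second has probability at least $1-e^{-1/64}$. The third is independent of both and has probability $\frac12$.

On this event, condition 2 and $|\theta^{(1)}_j|\le1$ give $U^+\le m/8+m/8$. Next, move each of the last $m$ increments of the first component to its lower limit. This keeps $\eta_j^{(1)}\in[-m,0]$, so (11) holds by condition 1. Condition 3 then gives $U^-\ge m/2$. The midpoint error is therefore at least $m/8$ in magnitude, with probability bounded below by an absolute constant. Since $m\ge n/2$, the claim follows. ∎
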